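\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sat}{sat}

\begin{document}
\title{Randomized Feedback Design for Offset-Free Incremental Stabilization in the Mean of Unknown Strict-Feedback Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backstepping with a learned model of uniform accuracy $\eps$ brings the trajectories of a strict-feedback system within an offset of order $\eps$ of each other. We show that, for known input coefficients, randomization removes this offset. We construct one additional feedback of amplitude $O(\eps)$, run with the same random seed on every trajectory. It gives incremental input-to-state stability in the mean for every Lipschitz model error of size $\eps$, whatever its Lipschitz constant $\ell$, and trajectories with equal inputs merge almost surely in finite time. This feedback samples infinitely often in finite time. Given a bound on $\ell$, a sampling rate $O(1+\ell)$ suffices for the stability estimate. Our constants are exponential in $\ell$. In contrast, for $h\geq2$ stages, large $\ell$ and time-varying errors, deterministic feedback needs an amplitude of order $\eps\ell^{h-1}$. We also show that one randomized output feedback, of unbounded amplitude and sampling rate but arbitrarily small mean power, removes in the same sense the offset of every globally Lipschitz strict-feedback system with given input coefficients that is exponentially incrementally input-to-state practically stable.
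\end{abstract}

\section{Introduction}
An incrementally stable system forgets its initial condition: two trajectories driven by the same input approach each other, wherever that input takes them \cite{lohmiller,angeli}. Incremental input-to-state stability ($\delta$-ISS) requires in addition that nearby inputs produce nearby trajectories. It allows uncoupled copies of a system to be synchronized, and it underlies the construction of symbolic models of arbitrary precision \cite{pola,zamaniStoch}.

For known strict-feedback systems, $\delta$-ISS can be enforced by backstepping \cite{zamaniTabuada,zamaniWouw}. Sundarsingh, Dey and Jagtap \cite{source} considered the case of an unknown drift, learned with a Gaussian process (GP) as in \cite{capone}. A uniform bound on the model error then leads to incremental input-to-state \emph{practical} stability ($\delta$-ISpS), in which trajectories may stay a constant offset apart. Both \cite{source} and its sequel \cite{sequel} regard this offset as the price of an approximate model.

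The offset-free designs that we know use more information. Those of \cite{hu,zaker} assume a known finite dictionary for the drift, and \cite{kawano} works with derivatives of the GP. Recently, Sangeerth, Ghosh and Jagtap \cite{sangeerth} removed the offset for systems whose input matrix has full row rank. They certify a Lipschitz constant of the model error and choose a gain that dominates it. This leaves a basic question. Is a bound on the \emph{size} of the model error enough for exact incremental stability, with a control effort proportional to that size?

In this paper, we show that the answer depends on whether the controller may randomize. We consider strict-feedback systems with $h$ stages, known constant input coefficients and exact measurements. Let the model error, in backstepping coordinates, have size $\eps$ and Lipschitz constant $\ell$. We prove the following.
\begin{itemize}
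\item One randomized feedback of amplitude $O(\eps)$, independent of $\ell$, gives $\delta$-ISS in the mean for every finite $\ell$. Trajectories with equal inputs almost surely coincide after a finite time, and every trajectory stays within $O(\eps)$ of the one predicted by the model (Theorem \ref{thm:main}). The sampling instants of this feedback accumulate. If a bound on $\ell$ is known, a finite sampling rate suffices for $\delta$-ISS in the mean. Our bounds on the gain and the convergence time are exponential in $\ell$.
\item For globally Lipschitz strict-feedback systems, exponential $\delta$-ISpS can always be upgraded to $\delta$-ISS in the mean, with merging, by a feedback that does not depend on the drift and reads only the first stage. Its amplitude and sampling rate are unbounded, but its mean power is arbitrarily small, and the mean merging time is polynomial in the Lipschitz constant (Theorem \ref{thm:universal}).
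\item For $h\geq2$, large $\ell$ and time-varying errors, every deterministic causal feedback leaves a worst-case offset of order $\eps$ unless its amplitude reaches order $\eps\ell^{h-1}$ (Theorem \ref{thm:lower}). Both amplitude orders, $\eps$ and $\eps\ell^{h-1}$, are sharp (Proposition \ref{prop:sharp}).
\end{itemize}
In the randomized results, all trajectories use the same seed, and the plant and the inputs do not depend on it.

The main idea is to apply a high-gain deadbeat law to a state estimate reduced \emph{modulo a randomly shifted lattice}. The remainder is small, so the control is small. Two nearby trajectories usually fall in the same lattice cell, so their difference is subject to the full gain. Rounding with a random shift is known from dithered quantization \cite{gray}, perfect sampling \cite{wilson} and replicable learning \cite{impagliazzo}, and the correction of small displacements from a measurement modulo a lattice appears in \cite{gkp}. It is also known that common noise can synchronize trajectories. The criteria of \cite{flandoli,newman} combine local stability of the random flow with the possibility of bringing two points together. Our proof has the same two parts, but local stability is produced by the feedback instead of being assumed.

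\section{Incremental Input-to-State Stability in the Mean}
\subsection{Notations}
We write $\nm{\cdot}$ for the infinity norm of a vector and for the induced matrix norm, and $\nm{\cdot}_\infty$ for the essential supremum of a function. A vector $z\in\R^d$, $d=hn$, has blocks $z_1,\dots,z_h\in\R^n$ and scalar coordinates $z^{(1)},\dots,z^{(d)}$. The integer part $\lfloor\cdot\rfloor$, the fractional part $\{\cdot\}$ and the projection $\sat$ onto $[-1,1]$ act coordinatewise. For two trajectories $z,z'$ we put $\delta=z-z'$. Its values at the beginning and the end of the time interval under discussion are $\delta^-$ and $\delta^+$. The letter $C$ denotes constants, at least $1$, that may change from line to line and depend only on $h$, $n$ and the data named in the statement being proved.

\subsection{Control System}
We consider systems
\begin{equation}\label{eq:general}
\dot z=F(t,z)+Bw,\qquad w=v+u,
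\end{equation}
where $F$ is measurable in $t$ and globally Lipschitz in $z$, uniformly in $t$, and $F(\cdot,0)$ is locally bounded. The external input $v$ is measurable and locally bounded, and $u$ is the feedback to be designed.

\begin{definition}\label{def:feedback}
A randomized feedback of period $T$ consists of independent, identically distributed random elements $\omega_0,\omega_1,\dots$, called the seed, and a measurable rule. On the round $[mT,(m+1)T)$, the rule computes $u(t)$ from $\omega_m$, $t-mT$ and the values $z(s)$, $mT\leq s\leq t$. Two closed-loop trajectories of the same system with the same seed are called copies.
\end{definition}

Copies exchange no information. The system, the initial states and the external inputs are fixed before the seed is drawn. Each feedback constructed below is, for every seed, bounded on each round and made of open-loop pieces computed from earlier samples. The closed loop therefore has a unique solution. Where pieces accumulate, the state is determined by continuity.

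\subsection{Incremental Input-to-State Stability in the Mean}
We use exponential forms of the practical notion of \cite{source} and of the first-moment notion of \cite{zamaniStoch}.

\begin{definition}\label{def:stability}
System \eqref{eq:general} is exponentially $\delta$-ISpS if there are $c_0\geq1$, $\lambda_0>0$ and $c\geq0$ such that any two trajectories, with inputs $w,w'$, satisfy
\begin{equation}\label{eq:isps}
\nm{\delta(t)}\leq c_0e^{-\lambda_0(t-s)}\nm{\delta(s)}+c_0\operatorname*{ess\,sup}_{[s,t]}\nm{w-w'}+c,\qquad t\geq s\geq0.
\end{equation}
Under a randomized feedback, it is $\delta$-ISS in the mean if there are $K_*,\lambda>0$ such that any two copies, with external inputs $v,v'$, satisfy
\begin{equation}\label{eq:iss}
\E\nm{\delta(t)}\leq K_*\big(e^{-\lambda t}\nm{\delta(0)}+\nm{v-v'}_\infty\big),\qquad t\geq0.
\end{equation}
The merging time of two copies with $v=v'$ is $T_*=\inf\{t:\delta(s)=0\text{ for all }s\geq t\}$.
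\end{definition}

The following theorem reduces \eqref{eq:iss} to estimates over one round. Put $\eta=\nm{v-v'}_\infty$ and $W_r(\delta)=\min\{1,\nm{\delta}/r\}$.

\begin{theorem}\label{thm:criterion}
Let $K\geq1$, $R>0$, $p\in(0,1]$ and $0<r\leq R/(2K)$. Suppose that, for every round, all states at its beginning and all external inputs,
\begin{enumerate}
\item[(1)] $\E\sup\nm{\delta}\leq K(\nm{\delta^-}+\eta)$, the supremum being taken over the round;
\item[(2)] $\E\nm{\delta^+}\leq\frac12\nm{\delta^-}+R$ if $\eta=0$;
\item[(3)] $\E W_r(\delta^+)\leq\nm{\delta^-}/(4r)$ if $\eta=0$;
\item[(4)] $\E W_r(\delta^+)\leq1-p$ if $\eta=0$ and $\nm{\delta^-}\leq4R$.
\end{enumerate}
Then \eqref{eq:iss} holds with $\lambda=p/(6T)$ and $K_*=25K^2R/(p^2r)$, and $\delta(t)\to0$ almost surely when $v=v'$. If the hypotheses hold for all sufficiently small $r$, with the same $K,R,p$, then
\begin{equation}\label{eq:tail}
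\Prob(T_*>t)\leq2\big(1+\nm{\delta(0)}/R\big)e^{-\lambda t}.
\end{equation}
\end{theorem}

\begin{proof}
The argument adapts the weak Harris theorem of \cite{hairer}. Let $\theta=p/(2R)$ and take the Lyapunov function $V(\delta)=W_r(\delta)+\theta\nm{\delta}$. It is subadditive. Since $\theta K\leq1/(4r)$, it satisfies $\theta\nm\delta\leq V(\delta)\leq2\nm\delta/r$.

Let $\eta=0$. If $\nm{\delta^-}\leq r$, then (1) and (3) give $\E V(\delta^+)\leq\nm{\delta^-}/(2r)\leq V(\delta^-)/2$. Otherwise $V(\delta^-)=1+x$, where $x=\theta\nm{\delta^-}$. For $r<\nm{\delta^-}\leq4R$, conditions (2) and (4) give
\[
\E V(\delta^+)\leq1-p+x/2+p/2\leq(1-p/2)(1+x).
\]
For $\nm{\delta^-}>4R$ we have $x>2p$, and (2) gives $\E V(\delta^+)\leq1+3x/4\leq(1-p/6)(1+x)$.

For general $\eta$, introduce a third copy that starts the round at the state of $z'$ and receives the input $v$. Compare it with $z$ as above and with $z'$ by (1). Subadditivity gives
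\begin{equation}\label{eq:decrease}
\E V(\delta^+)\leq(1-p/6)V(\delta^-)+2K\eta/r.
\end{equation}
Each $\omega_m$ is independent of the past, so \eqref{eq:decrease} can be iterated:
\[
\E\nm{\delta(mT)}\leq\frac{4R}{pr}(1-p/6)^m\nm{\delta(0)}+\frac{24KR}{p^2r}\,\eta .
\]
For $t$ in round $m$ we have $(1-p/6)^m\leq2e^{-\lambda t}$, and (1) yields \eqref{eq:iss}. If $\eta=0$, the expected suprema over the rounds are summable, so $\delta(t)\to0$ almost surely.

Finally, for $\eta=0$, iteration gives $\E W_r(\delta(mT))\leq(1-p/6)^m(1+\theta\nm{\delta(0)})$. As $r\downarrow0$, the left side increases to $\Prob(\delta(mT)\neq0)$. Copies that agree at the beginning of a round agree from then on, which proves \eqref{eq:tail}.
\end{proof}

\section{System Description}
\subsection{Strict-Feedback Form}
Fix known nonzero numbers $b_1,\dots,b_{h-1}$. Define $J\in\R^{d\times d}$ by $(Jz)_i=b_iz_{i+1}$ for $i<h$ and $(Jz)_h=0$, and let $B=[0,\dots,0,\mathbf I_n]^\top$. A strict-feedback system is
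\begin{equation}\label{eq:sf}
\dot z=Jz+g(t,z)+Bw,
\end{equation}
where $g$ is \emph{$L$-triangular} for some finite $L$. This means that $g$ is measurable in $t$, that $g(\cdot,0)$ is locally bounded, and that
\[
\nm{g_i(t,z)-g_i(t,z')}\leq L\max_{j\leq i}\nm{z_j-z'_j}\qquad\text{for all }i,t,z,z'.
\]
For $0<\tau\leq1$, let $D_\tau=\operatorname{diag}(\tau^h\mathbf I_n,\dots,\tau\mathbf I_n)$ be the usual high-gain scaling. Direct computation gives
\begin{equation}\label{eq:scaling}
\tau D_\tau^{-1}JD_\tau=J,\qquad\tau D_\tau^{-1}B=B,\qquad
\nm{\tau D_\tau^{-1}(g(t,z)-g(t,z'))}\leq\tau L\nm{D_\tau^{-1}(z-z')}.
\end{equation}

\subsection{Learned Model}
A design based on a learned model leads to the special case
\begin{equation}\label{eq:reduced}
\dot z=Az+\tilde f(t,z)+Bw,\qquad\tilde f\in\mathcal E(\eps,\ell).
\end{equation}
Here $A$ is a known Hurwitz matrix such that $A-J$ is block lower triangular, and $\mathcal E(\eps,\ell)$ is the set of $\ell$-triangular maps with $\nm{\tilde f}_\infty\leq\eps$, where $\eps>0$. We put
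\[
L_0=\nm{A-J},\qquad H=1+\int_0^\infty\nm{e^{As}}\,ds.
\]
System \eqref{eq:reduced} has the form \eqref{eq:sf} with $L=L_0+\ell$, and it is exponentially $\delta$-ISpS with $c=2H\eps$. The \emph{nominal trajectory} $\bar z$ is the solution of $\dot{\bar z}=A\bar z+Bv$ with $\bar z(0)=z(0)$.

We recall how \eqref{eq:reduced} arises from the plant of \cite{source},
\begin{equation}\label{eq:plant}
\dot\xi_i=f_i(\xi_1,\dots,\xi_i)+b_i\xi_{i+1},\qquad i=1,\dots,h,
\end{equation}
in which $\xi_{h+1}$ is the control input and $b_h\neq0$ is also known.

\begin{assumption}\label{as:model}
The unknown maps $f_i$ are locally Lipschitz. Smooth maps $\mu_i(\xi_1,\dots,\xi_i)$ and a number $\eps_0>0$ are known such that $\nm{f_i-\mu_i}\leq\eps_0$ on a compact set $\mathcal X=\prod_i\mathcal X_i$.
\end{assumption}

For drifts with a known bound on their reproducing kernel Hilbert space norm, GP regression provides such an error bound with high probability \cite{chowdhury,capone,source}. We use nothing else about the learning method.

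\begin{lemma}\label{lem:backstepping}
Under Assumption \ref{as:model}, choose $k_1,\dots,k_h>0$, set $\psi_0=0$ and $b_0z_0=0$, and define
\[
z_i=\xi_i-\psi_{i-1},\qquad
\psi_i=-\frac1{b_i}\Big(\mu_i+b_{i-1}z_{i-1}+k_iz_i-\sum_{j<i}\frac{\partial\psi_{i-1}}{\partial\xi_j}(\mu_j+b_j\xi_{j+1})\Big).
\]
Then $\Phi:\xi\mapsto z$ is a diffeomorphism of $\R^d$. With the control $\xi_{h+1}=\psi_h+w/b_h$, the transformed plant agrees on $\Phi(\mathcal X)$ with a system \eqref{eq:reduced} in which $\eps=\eps_0\max_{\mathcal X}\nm{D\Phi}$ and $\ell$ is finite.
\end{lemma}

\begin{proof}
This is the transformation of \cite{source}. It is inverted recursively, because $\psi_{i-1}$ depends only on $\xi_1,\dots,\xi_{i-1}$. Differentiation gives
\[
\dot z_i=-b_{i-1}z_{i-1}-k_iz_i+b_iz_{i+1}+\tilde f_i,\qquad\tilde f=D\Phi\cdot(f-\mu),
\]
with $b_hz_{h+1}$ read as $w$. The linear part has a negative definite symmetric part, so it is Hurwitz. Each $\tilde f_i$ is a Lipschitz function of $(z_1,\dots,z_i)$ on a compact set and is bounded there by $\eps$. Extend each of its coordinates to a globally Lipschitz function of these variables and truncate it to $[-\eps,\eps]$.
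\end{proof}

The number $\eps$ can be computed from the model, whereas Assumption \ref{as:model} gives no bound on $\ell$.

\section{Randomized Control Design Scheme}
We first construct a maneuver that joins nearby copies with high probability, and then use it in two global designs.

\subsection{Locking Nearby Trajectories}
Let $s_i=i/(2h)$ for $i=1,\dots,h$. The first block of $e^{Js}y$ is a polynomial in $s$ of degree less than $h$, whose coefficients are nonzero multiples of $y_1,\dots,y_h$. Hence the linear map $O:y\mapsto((e^{Js_i}y)_1)_{i=1}^h$ is invertible. Since $(J,B)$ is controllable, we can fix a bounded, piecewise continuous $Q:[0,1]\to\R^{n\times d}$ that vanishes on $[0,\frac12)$ and satisfies
\begin{equation}\label{eq:deadbeat}
e^J+\int_0^1e^{J(1-s)}BQ(s)\,ds=0.
\end{equation}

\begin{definition}\label{def:lock}
A step of length $\tau\leq1$ and size $a>0$, starting at $t_0$, draws $U$ uniformly from $[0,1)^d$ and applies
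\begin{equation}\label{eq:step}
u(t_0+\tau s)=a\,Q(s)\Big\{\frac{\hat y}a+U\Big\},\quad0\leq s<1,\qquad
\hat y=\tau^{-h}O^{-1}\big(z_1(t_0+\tau s_i)\big)_{i=1}^h.
\end{equation}
A lock of duration $\Delta\leq1$, size $a$ and depth $N\in\N\cup\{\infty\}$ consists of $N$ consecutive steps of size $a$ with independent shifts $U$. The $k$-th step has length $\tau_k=\Delta/N$ if $N<\infty$, and $\tau_k=2^{-k}\Delta$ if $N=\infty$. A step splits two copies if $\lfloor\hat y/a+U\rfloor\neq\lfloor\hat y'/a+U\rfloor$.
\end{definition}

A lock is causal, reads only $z_1$, and satisfies $\nm u\leq a\nm Q_\infty$ however short its steps are. We use the convention $2^{-\infty}=0$.

\begin{lemma}\label{lem:lock}
Apply a lock to two copies of \eqref{eq:sf}. There is $C$, depending only on $J$, such that the following hold with $G=C\tau_1^{-h}e^{CL\Delta}$.
\begin{enumerate}
\item[(a)] Over the duration of the lock, $\E\int\nm{u-u'}\,dt\leq G(\nm{\delta^-}+\eta)$.
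\item[(b)] If $\eta=0$, the probability that some step splits the copies is at most $G\nm{\delta^-}/a$. If no step does, then $\nm{\delta^+}\leq2^{-N}G\nm{\delta^-}$.
\end{enumerate}
In particular, if $\eta=0$, $r>0$ and $r\geq2^{-N}a$, then
\begin{equation}\label{eq:lockW}
\E W_r(\delta^+)\leq2G\nm{\delta^-}/a.
\end{equation}
\end{lemma}

\begin{proof}
Consider step $k$, with starting time $t_0$ and length $\tau=\tau_k$. Put $y(s)=D_\tau^{-1}\delta(t_0+\tau s)$ and $Y_k=\nm{y(0)}+\eta$. By \eqref{eq:scaling},
\begin{equation}\label{eq:y}
\frac{dy}{ds}=Jy+B(u-u')+\zeta,\qquad\nm\zeta\leq\tau L\nm y+\eta.
\end{equation}
Both controls vanish for $s<\frac12$, so Gronwall's inequality gives $\nm y\leq Ce^{\tau L/2}Y_k$ on $[0,\frac12]$. Moreover, $\hat y-\hat y'=O^{-1}(y_1(s_i))_{i=1}^h$. Together with variation of constants, this gives
\begin{equation}\label{eq:estimate}
\nm{\hat y-\hat y'}\leq Ce^{\tau L/2}Y_k,\qquad
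\nm{\hat y-\hat y'-y(0)}\leq C\int_0^{1/2}\nm\zeta\,ds.
\end{equation}
The shift of step $k$ is independent of the earlier shifts, which determine $\hat y$ and $\hat y'$. The conditional probability of a split is therefore at most $d\nm{\hat y-\hat y'}/a$.

Suppose that step $k$ does not split the copies. Then $u-u'=Q(s)(\hat y-\hat y')$, and Gronwall's inequality gives $\nm y\leq Ce^{\tau L}Y_k$ on $[0,1]$. By \eqref{eq:deadbeat},
\[
y(1)=e^J\big(y(0)-(\hat y-\hat y')\big)+\int_0^1e^{J(1-s)}\zeta(s)\,ds.
\]
Thus \eqref{eq:y} and \eqref{eq:estimate} imply $\nm{y(1)}\leq C\tau Le^{\tau L}Y_k+C\eta$. For finite $N$, define $Y_{N+1}$ using $\tau_{N+1}=\tau_N$. As $\tau_{k+1}\geq\tau_k/2$, the change of scaling costs a factor of at most $2^h$. Hence, for a constant $C_0$ depending only on $J$,
\[
Y_{k+1}\leq q_kY_k+C\eta,\qquad q_k=C_0\tau_kLe^{\tau_kL}.
\]
The lengths sum to $\Delta$. By the arithmetic--geometric mean inequality, a product of $m$ factors $q_k$ with distinct indices is at most
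\[
e^{L\Delta}\frac{(C_0L\Delta)^m}{m!}\leq2^{-m}e^{(2C_0+1)L\Delta}.
\]
Also $Y_1\leq\tau_1^{-h}\nm{\delta^-}+\eta$. Consequently, if there is no split before step $k$, then $Y_k$ and the value of $\nm{\hat y-\hat y'}$ in step $k$ are both at most
\[
\rho_k:=Ce^{CL\Delta}\big(2^{-k}\tau_1^{-h}\nm{\delta^-}+\eta\big).
\]
The first split thus occurs in step $k$ with probability at most $d\rho_k/a$.

For $\eta=0$, summation over $k$ proves the first claim in (b). If there is no split, then $\nm\delta\leq Y_k\leq\rho_k$ after $k-1$ steps. Taking $k=N+1$, or letting $k\to\infty$, proves the second claim. Inequality \eqref{eq:lockW} follows from the two claims.

For (a), let $\vartheta_k=\sum_{i\geq k}\tau_i\leq1$ be the time that remains at the beginning of step $k$. For both choices of lengths, $\sum_k\vartheta_k\leq1/\tau_1$. A step $k$ that precedes any split contributes at most $\nm Q_\infty\tau_k\rho_k$ to the integral. If the first split is in step $k$, that step and all later ones contribute at most $a\nm Q_\infty\vartheta_k$. Therefore
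\[
\E\int\nm{u-u'}\,dt\leq C\sum_k\rho_k\vartheta_k
\leq Ce^{CL\Delta}\big(\tau_1^{-h}\nm{\delta^-}+\tau_1^{-1}\eta\big).\qedhere
\]
\end{proof}

\subsection{A Bounded Feedback for the Learned Model}
We now turn to \eqref{eq:reduced}. For $k<h$, block $h-k$ of $A^kB$ is a nonzero multiple of $\mathbf I_n$ and the blocks above it vanish, so $(A,B)$ is controllable. Fix a continuous $P:[0,1]\to\R^{n\times d}$ with $\int_0^1e^{A(1-s)}BP(s)\,ds=\mathbf I_d$. Put
\[
\varrho=(2H+2)\eps,\qquad M=\max\{\varrho\nm P_\infty,\ \eps\nm Q_\infty\},\qquad R=2H(\eps+M),
\]
and choose $T\geq3$ such that
\begin{equation}\label{eq:T}
\nm{e^{At}}\leq\eps/(4R)\qquad\text{for all }t\geq T-2.
\end{equation}
The numbers $M/\eps$, $R/\eps$ and $T$ depend only on $A$. With time measured from the beginning of a round, the feedback has three phases, all random draws being independent.
\begin{enumerate}
\item \emph{Wait.} On $[0,T-2)$, set $u=0$.
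\item \emph{Search.} Draw $\iota\in\{1,\dots,d\}$, $U_0\in[0,1)$ and $\Theta\in[-\varrho,\varrho]^d$ uniformly. For $0\leq s<1$, apply
\[
u(T-2+s)=\chi P(s)\Theta,\qquad
\chi=\big\lfloor z^{(\iota)}(T-2)/\varrho+U_0\big\rfloor\bmod2.
\]
\item \emph{Lock.} On $[T-1,T)$, apply a lock of duration $1$, size $\eps$ and depth $N$.
\end{enumerate}
This feedback depends only on $A$, $\eps$ and $N$. The next theorem is our main result.

\begin{theorem}\label{thm:main}
There is $C$, depending only on $A$, such that for every $\ell\geq0$ and every $\tilde f\in\mathcal E(\eps,\ell)$, system \eqref{eq:reduced} under this feedback has the following properties.
\begin{enumerate}
\item[(i)] For every seed and all $t\geq0$, $\nm{u(t)}\leq C\eps$ and $\nm{z(t)-\bar z(t)}\leq C\eps$.
\item[(ii)] If $N=\infty$, it is $\delta$-ISS in the mean with $K_*,\lambda^{-1}\leq e^{C(1+\ell)}$. Copies with equal inputs satisfy
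\[
\Prob(T_*>t)\leq2\big(1+\nm{\delta(0)}/\eps\big)e^{-\lambda t}.
\]
\item[(iii)] If $C(1+\ell)\leq N<\infty$, it is $\delta$-ISS in the mean with $K_*,\lambda^{-1}\leq e^{CN}$. Copies with equal inputs converge to each other almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
By construction $\nm u\leq M$, and variation of constants gives $\nm{z-\bar z}\leq H(\eps+M)$. This proves (i).

We verify the conditions of Theorem \ref{thm:criterion}. The class $\mathcal E(\eps,\ell)$ is invariant under time shifts, so it suffices to consider the round $[0,T]$. With $G$ from Lemma \ref{lem:lock}, let
\[
\Gamma=\max\big\{G,\ Te^{(\nm A+\ell)T},\ \nm P_\infty,\ d(2H+2)\big\}.
\]
Then $4\leq\Gamma\leq\tau_1^{-h}e^{C(1+\ell)}$. If $N=\infty$, take any $0<r\leq\eps\Gamma^{-10}$. If $N<\infty$, take $r=\eps\Gamma^{-10}$. In the latter case $\tau_1=1/N$, so $2^N\geq\Gamma^{10}$ provided that the constant in (iii) is large enough. In both cases $r\geq2^{-N}\eps$, and for $\eta=0$, \eqref{eq:lockW} gives
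\begin{equation}\label{eq:last}
\E\big[W_r(\delta(T))\mid\iota,U_0,\Theta\big]\leq2\Gamma\nm{\delta(T-1)}/\eps.
\end{equation}

Let $\delta_*=\delta(T-2)$, which is not random. Given $\iota$, the integer parts that define $\chi$ and $\chi'$ differ with probability $\min\{1,|\delta_*^{(\iota)}|/\varrho\}$. If $\nm{\delta_*}\leq\varrho$, they differ by at most one. Hence
\begin{equation}\label{eq:colors}
\Prob(\chi\neq\chi')\leq\frac{\nm{\delta_*}}\varrho,\qquad\text{and}\qquad
\Prob(\chi\neq\chi')\geq\frac{\nm{\delta_*}}{d\varrho}\quad\text{if }\nm{\delta_*}\leq\varrho.
\end{equation}

\emph{Condition (1).} On each of the three phases, Gronwall's inequality gives
\[
\sup\nm\delta\leq\Gamma\Big(\nm{\delta^-}+\eta+\int\nm{u-u'}\,dt\Big).
\]
Given the states at the beginning of the phase, the integral has mean at most $\Gamma(\nm{\delta^-}+\eta)$. This is trivial for the wait, follows from \eqref{eq:colors} for the search, and is Lemma \ref{lem:lock}(a) for the lock. Each phase therefore multiplies the mean of the running supremum of $\nm\delta+\eta$ by at most $\Gamma^2+\Gamma+2\leq\Gamma^3$. Thus (1) holds with $K=\Gamma^9$, and $r\leq R/(2K)$.

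\emph{Condition (2).} By \eqref{eq:T} and variation of constants, $\nm{\delta(T)}\leq\frac12\nm{\delta(0)}+2H(\eps+M)$ for every seed.

\emph{Condition (3).} By \eqref{eq:last} and the estimate for the first two phases,
\[
\E W_r(\delta(T))\leq2\Gamma^7\nm{\delta(0)}/\eps\leq\nm{\delta(0)}/(4r).
\]

\emph{Condition (4).} Let $\eta=0$ and $\nm{\delta(0)}\leq4R$. By \eqref{eq:T}, $\nm{\delta_*}\leq(2H+1)\eps\leq\varrho$. If $\nm{\delta_*}\leq\eps\Gamma^{-5}$, then $\E\nm{\delta(T-1)}\leq\eps\Gamma^{-2}$, and \eqref{eq:last} gives $\E W_r(\delta(T))\leq2/\Gamma\leq\frac12$.

Otherwise, $\Prob(\chi\neq\chi')\geq\Gamma^{-6}$ by \eqref{eq:colors}. Fix $\iota$ and $U_0$ for which this happens. By symmetry, assume that $\chi=1$ and $\chi'=0$. Write $Z(\Theta)$ for $\delta(T-1)$ as a function of $\Theta$. By Gronwall's inequality, $Z$ is Lipschitz with constant $\Gamma^2$. By the choice of $P$,
\[
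Z(\Theta)=\Theta+e^{A(T-1)}\delta(0)+\int_0^{T-1}e^{A(T-1-t)}\big(\tilde f(t,z(t))-\tilde f(t,z'(t))\big)\,dt,
\]
so $\nm{Z(\Theta)-\Theta}\leq(2H+1)\eps$. We now use a fixed-point argument, as in the controllability theory of boundedly perturbed linear systems \cite{lukes}. The continuous map $\Theta\mapsto\Theta-Z(\Theta)$ sends the cube $\nm\Theta\leq(2H+1)\eps$ into itself. By Brouwer's theorem, $Z$ has a zero $\Theta_*$ in that cube.

The cube $\nm{\Theta-\Theta_*}\leq\eps\Gamma^{-4}$ lies in $[-\varrho,\varrho]^d$ and has probability $(\eps\Gamma^{-4}/\varrho)^d\geq\Gamma^{-5d}$. On it, $\nm{Z(\Theta)}\leq\eps\Gamma^{-2}$, so the right side of \eqref{eq:last} is at most $\frac12$. Since $W_r\leq1$, condition (4) holds in all cases with $p=\frac12\Gamma^{-5d-6}$.

Theorem \ref{thm:criterion} now gives $K_*,\lambda^{-1}\leq\Gamma^C$. If $N=\infty$, then $\tau_1=\frac12$ and $r$ can be arbitrarily small, which proves (ii) because $R\geq\eps$. If $N<\infty$, then $\Gamma\leq2^{N/10}$, which proves (iii).
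\end{proof}

\begin{corollary}\label{cor:gp}
Under Assumption \ref{as:model}, apply $\xi_{h+1}=\psi_h+(v+u)/b_h$ to \eqref{eq:plant}, where $u$ is the feedback above with $N=\infty$. Consider initial states and inputs for which the closed ball of radius $C\eps$ about $\bar z(t)$ lies in the interior of $\Phi(\mathcal X)$ for all $t$, with $C$ from Theorem \ref{thm:main}. The corresponding trajectories remain in $\mathcal X$ for every seed. There are $K',\lambda>0$ such that any two of them satisfy
\[
\E\nm{\xi(t)-\xi'(t)}\leq K'\big(e^{-\lambda t}\nm{\xi(0)-\xi'(0)}+\nm{v-v'}_\infty\big),
\]
and they merge almost surely in finite time if $v=v'$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}(i), the solution $z$ of the system given by Lemma \ref{lem:backstepping} remains in the interior of $\Phi(\mathcal X)$. Hence $\Phi^{-1}(z)$ is the trajectory of the plant. Apply Theorem \ref{thm:main}(ii), and note that $\Phi$ is bi-Lipschitz on the compact set $\mathcal X$.
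\end{proof}

For a GP model, the corollary holds on the event on which the error bound is valid. No further data and no bound on derivatives are needed.

\begin{remark}
The design of finite depth tolerates small perturbations. Suppose that one copy also receives disturbances in all stages and errors in its samples, fixed independently of the seed, and let $\eta$ bound these as well. Only condition (1) is affected. Relations \eqref{eq:y} and \eqref{eq:estimate} acquire terms of size $CN^h\eta$, and the upper bound in \eqref{eq:colors} acquires $\eta/\varrho$. Replacing $\eta$ by $CN^h\eta$ in the proof gives \eqref{eq:iss} with a larger $K_*$ and with $\eta$ in place of $\nm{v-v'}_\infty$.
\end{remark}

\subsection{One Feedback for All Exponentially $\delta$-ISpS Systems}
If rare large controls are allowed, the search can be omitted and neither $A$ nor $\eps$ is needed. Fix $a_0>0$ and put $q=2h+3$. At the beginning of each unit interval, draw an integer $j\geq0$ with $\Prob(j\geq i)=2^{-qi}$. Apply a lock of duration $2^{-j}$, size $a=2^{(h+1)j}a_0$ and infinite depth, and set $u=0$ for the rest of the interval. This feedback depends only on $J$ and $a_0$, and it reads only $z_1$.

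\begin{theorem}\label{thm:universal}
This feedback satisfies $\E\nm{u(t)}^2\leq2\nm Q_\infty^2a_0^2$ for all $t$. It renders $\delta$-ISS in the mean every system \eqref{eq:sf} that has an $L$-triangular $g$ for some finite $L$ and satisfies \eqref{eq:isps}. Copies with equal inputs satisfy
\[
\Prob(T_*>t)\leq2\big(1+\nm{\delta(0)}/a_0\big)e^{-\lambda t},\qquad
\lambda^{-1}\leq C\big(1+L+c/a_0\big)^{2h+3},
\]
where $C$ depends only on $J$, $c_0$ and $\lambda_0$.
\end{theorem}

\begin{proof}
We have $\E a^2\leq a_0^2\sum_{i\geq0}2^{(2h+2-q)i}=2a_0^2$, which gives the first claim. Choose an integer $T$ with $c_0e^{-\lambda_0T}\leq\frac12$, and regard the feedback as one of period $T$.

Given $j$, the constant of Lemma \ref{lem:lock} satisfies $G\leq C2^{hj}\exp(CL2^{-j})$, so $\E G<\infty$. Lemma \ref{lem:lock}(a) and Gronwall's inequality give condition (1) of Theorem \ref{thm:criterion} on each unit interval. Iterating $T$ times gives it on a round, with some finite $K$.

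Over a round, $\sup\nm{u-u'}$ is at most $\nm Q_\infty$ times the sum of the $T$ sizes, each of which has mean at most $2a_0$. Hence \eqref{eq:isps} gives condition (2) with $R=c+(1+2c_0T\nm Q_\infty)a_0$.

Let $\eta=0$. By Lemma \ref{lem:lock}(b), given $j$, the first lock of the round fails to merge the copies with probability at most
\begin{equation}\label{eq:fail}
C2^{-j}\exp(CL2^{-j})\nm{\delta^-}/a_0.
\end{equation}
Merged copies remain merged, and $W_r$ is at most the indicator of $\delta\neq0$. Therefore (3) holds for all sufficiently small $r$. Let $\Lambda=C'(1+L+R/a_0)$, with $C'$ a sufficiently large constant. If $\nm{\delta^-}\leq4R$ and $2^j\geq\Lambda$, then \eqref{eq:fail} is at most $\frac12$. Since $\Prob(2^j\geq\Lambda)\geq(2\Lambda)^{-q}$, condition (4) holds with $p=\frac12(2\Lambda)^{-q}$ for every $r$. Theorem \ref{thm:criterion} completes the proof, as $a_0\leq R\leq c+Ca_0$.
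\end{proof}

The polynomial bound concerns the rate and the merging time. The gain $K_*$ obtained from this proof is still exponential in $L$.

\section{Limits of Deterministic Feedback}
By a \emph{deterministic feedback} for \eqref{eq:reduced} we mean any rule that computes $u(t)$ from $t$, $v$ and the restriction of $z$ to $[0,t]$. We require only that the closed loop have exactly one solution on each interval $[0,t]$, for all initial states, external inputs and $\tilde f\in\mathcal E(\eps,\ell)$. The rule may depend on $\eps$ and $\ell$, be discontinuous, have unlimited memory and learn online. Its \emph{amplitude} is the supremum of $\nm u$ over all closed-loop solutions.

\begin{theorem}\label{thm:lower}
Let $h\geq2$. There are $C,\kappa>0$, depending only on $A$, with the following property. Let $\ell\geq C$, and consider a deterministic feedback of amplitude at most $\eps\ell^{h-1}/C$. For every common input $v$ and all initial states with $\nm{z_1(0)-z_1'(0)}\geq\eps/\ell$, there is a time-varying $\tilde f\in\mathcal E(\eps,\ell)$ for which
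\[
\limsup_{t\to\infty}\nm{z(t)-z'(t)}\geq\kappa\eps.
\]
\end{theorem}

\begin{proof}
We let the model error act as the evader in a pursuit game, in the spirit of \cite{pontryagin}. Let $\Pi y=(y_1,0,\dots,0)$, and let $z'$ be the closed-loop solution from $z'(0)$ with $\tilde f=0$. For a piecewise constant $\sigma:[0,\infty)\to\{0,1\}$, put
\[
\tilde f(t,z)=\sigma(t)\,\eps\,\Pi\sat\big(\ell(z-z'(t))/\eps\big).
\]
This map belongs to $\mathcal E(\eps,\ell)$ and vanishes along $z'$. Thus $z'$ is a closed-loop solution for every $\sigma$. By uniqueness, the solution $z$ from $z(0)$ depends on $[0,t]$ only on the restriction of $\sigma$ to $[0,t]$. We may therefore choose $\sigma$ progressively while observing $z$.

Let $\beta\in(0,1)$ be a constant to be fixed below. In the time $s=\ell t$, define $y$ by
\[
\delta_i(t)=\beta\eps\ell^{\,i-2}y_i(s),\qquad i=1,\dots,h,
\]
that is, $\delta=\beta\eps\ell^{h-1}D_{1/\ell}\,y$. By \eqref{eq:scaling},
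\begin{equation}\label{eq:game}
\frac{dy}{ds}=Jy+\sigma\beta^{-1}\Pi\sat(\beta y)+\zeta,\qquad
\nm\zeta\leq\frac{L_0}\ell\nm y+\frac2{\beta C}\leq\nu(1+\nm y).
\end{equation}
Once $\beta$ is fixed, $\nu\in(0,1]$ can be made as small as we wish by enlarging $C$. Since $h\geq2$, the control does not enter the first block, and $\nm{\zeta_1}\leq L_0\nm{y_1}/\ell$.

For each $y^0$ with $\nm{y^0}=1$, there are $\sigma\in\{0,1\}$ and $s\geq1$ such that $\nm{e^{(J+\sigma\Pi)s}y^0}>2$. Indeed, if $y^0=\Pi y^0$, then $e^{(J+\Pi)s}y^0=e^sy^0$. Otherwise $e^{Js}y^0$ is a nonconstant polynomial. By compactness of the unit sphere, $s$ can be chosen in a fixed interval $[1,S]$.

Set $\beta^{-1}=2e^{(\nm J+2)S}$. By Gronwall's inequality, a solution of \eqref{eq:game} that starts on the unit sphere satisfies $1+\nm y\leq\beta^{-1}$ for a time $S$. During this time the saturation is inactive. For constant $\sigma$, the solution therefore differs from $e^{(J+\sigma\Pi)s}y^0$ by at most $Se^{(\nm J+1)S}\nu/\beta$. Choose $C$ so that this is at most $1$. From any point of the unit sphere, a suitable constant $\sigma$, held for a suitable time in $[1,S]$, then leads to $\nm y>1$. We call this an \emph{escape}.

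Initially $\nm y\geq\beta^{-1}>1$. Keep $\sigma=1$ until $\nm y=1$, perform an escape, and repeat. Each escape takes at least one unit of scaled time, so this defines a piecewise constant $\sigma$ on $[0,\infty)$. There are arbitrarily late instants at which no escape is in progress and $\nm y>1$.

Let $\gamma=1/(2+2|b_1|+2L_0)$ and $\kappa=\beta\gamma$. Suppose that $\nm{\delta(t)}\leq\kappa\eps$ for all large $t$. Then eventually
\begin{equation}\label{eq:contra}
\nm{y_1}\leq\gamma\ell,\qquad\nm{y_i}\leq\gamma<1\quad(i\geq2).
\end{equation}
Take a sufficiently late instant at which no escape is in progress and $\nm y>1$. Some coordinate of $y_1$ then exceeds $1$ in absolute value. As long as it does, we have $\sigma=1$, and by \eqref{eq:game} its absolute value grows at a rate of at least $1-|b_1|\gamma-L_0\gamma\geq\frac12$. It therefore tends to infinity, which contradicts \eqref{eq:contra}.
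\end{proof}

Below the amplitude threshold of this theorem, the offset of order $\eps$ left by backstepping is thus optimal among all deterministic feedbacks. The next result supplies the matching bounds.

\begin{proposition}\label{prop:sharp}
Consider \eqref{eq:reduced}.
\begin{enumerate}
\item[(a)] A deterministic feedback of amplitude at most $C\eps(1+\ell)^{h-1}$, with $C$ depending only on $A$, achieves \eqref{eq:iss} for all $\tilde f\in\mathcal E(\eps,\ell)$.
\item[(b)] If $\ell\geq3\nm A$, no feedback, randomized or not, with $\nm u_\infty<\eps/(3H\nm A)$ achieves \eqref{eq:iss} for all $\tilde f\in\mathcal E(\eps,\ell)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) This is the classical high-gain design. Choose $K_0$ such that $J+BK_0$ is Hurwitz, and apply $u=K_0y$ with $y=D_\tau^{-1}(z-\bar z)$ and $\tau=1/(C'(1+\ell))$. By \eqref{eq:scaling}, in the time $s=t/\tau$,
\[
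\frac{dy}{ds}=(J+BK_0)y+\zeta,\qquad y(0)=0,\qquad\nm\zeta\leq\tau L_0\nm y+\eps\tau^{1-h}.
\]
For large $C'$, this gives $\nm u\leq C\eps\tau^{1-h}$. For two trajectories,
\[
\nm{\zeta-\zeta'}\leq\tau(L_0+\ell)\nm{y-y'}+\ell\tau^{1-h}\nm{\bar z-\bar z'}.
\]
For large $C'$, the first term preserves exponential stability. Hence $\nm{y-y'}$ is bounded by a multiple of the convolution of $\nm{\bar z-\bar z'}$ with a decaying exponential. Since $A$ is Hurwitz, \eqref{eq:iss} follows.

(b) Take $w_*$ with $\nm{w_*}=\eps$ and put $z_*=-A^{-1}Bw_*$, so that $\nm{z_*}\geq\eps/\nm A$. Consider the balls of radius $\nm{z_*}/3$ about $0$ and $z_*$. Let $\phi:\R^d\to[0,1]$ have Lipschitz constant $3/\nm{z_*}$, vanish on the first ball and equal $1$ on the second. Then $\tilde f=\phi Bw_*$ belongs to $\mathcal E(\eps,\ell)$, and the drift on the two balls is $Az$ and $A(z-z_*)$. For $v=0$, the trajectories from $0$ and $z_*$ move by at most $H\nm u_\infty<\nm{z_*}/3$. They remain at least $\nm{z_*}/3$ apart.
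\end{proof}

\begin{remark}
With its seed fixed, the feedback of Theorem \ref{thm:main} is deterministic. For $h\geq2$, every seed therefore fails on some plant. Theorem \ref{thm:main}(ii) says that for each plant, input and pair of initial states, almost every seed succeeds.
\end{remark}

\begin{remark}\label{rem:static}
Theorem \ref{thm:lower} uses time-varying errors. If $\ell$ is not known, time-invariant errors already defeat every static law $u=k(z)$, bounded or not. For $w\in\R^n$, put $z^w=-A^{-1}Bw$ and $v^w=w-k(z^w)$. There are uncountably many $w$, so $\nm{v^w-v^{w'}}\leq\eps$ for some $w\neq w'$. Let $\tilde f=\phi B(v^{w'}-v^w)$, where $\phi:\R^d\to[0,1]$ is a smooth bump with $\phi(z^w)=0$ and $\phi(z^{w'})=1$. Both points are then equilibria for the same input $v^w$.
\end{remark}

\section{Case Study}
We illustrate the results analytically on the two-stage system
\begin{equation}\label{eq:example}
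\dot z_1=z_2+\tilde f_1(t,z_1),\qquad\dot z_2=-z_1-2z_2+v+u,\qquad|\tilde f_1|\leq\eps.
\end{equation}
Without the feedback $u$, the offset does occur. Take $\tilde f_1=\eps\sin(\ell z_1/\eps)$ with $\ell\geq2\pi$. The equation $\sin(\ell x)=x/2$ has a root $x\in[1,2]$. For $v=u=0$, the points $0$ and $(\eps x,-\eps x/2)$ are equilibria at distance at least $\eps$.

In a step of length $\tau$, let $m_1=z_1(t_0+\tau/4)$ and $m_2=z_1(t_0+\tau/2)$. The quantities in \eqref{eq:step} can be taken as
\[
\hat y=\frac1{\tau^2}\begin{bmatrix}2m_1-m_2\\4(m_2-m_1)\end{bmatrix},\qquad
Q(s)=\begin{bmatrix}96s-72&\ 72s-56\end{bmatrix},\quad\tfrac12\leq s\leq1.
\]
Indeed, $\int_{1/2}^1(1-s)Q\,ds=[-1,\,-1]$ and $\int_{1/2}^1Q\,ds=[0,\,-1]$, which is \eqref{eq:deadbeat}. Within a lattice cell, the gain from the samples to the control is of order $\tau^{-2}$. Nevertheless, $|u|\leq44a$ for every $\tau$.

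By Theorem \ref{thm:main}, a feedback of amplitude $O(\eps)$ almost surely merges any two trajectories of \eqref{eq:example} with the same input, for every Lipschitz $\tilde f_1$. By Theorem \ref{thm:universal} with $a_0=\eps$, a feedback of mean power $O(\eps^2)$ does so from an initial distance $O(\eps)$ in mean time $O((1+\ell)^7)$. By Theorem \ref{thm:lower}, for large $\ell$, a deterministic feedback that handles all time-varying errors with Lipschitz constant $\ell$ needs an amplitude of order $\eps\ell$.

\section{Conclusion}
For strict-feedback systems with known input coefficients and Lipschitz model errors, a bound on the size of the error suffices for $\delta$-ISS in the mean, with a control effort proportional to that bound, if the trajectories share a random seed. For $h\geq2$, large $\ell$ and time-varying errors, the least amplitude that removes the offset has order $\eps$ with randomization and order $\eps\ell^{h-1}$ without it. Two questions remain open. We do not know whether the exponential dependence on $\ell$ in Theorem \ref{thm:main} is necessary under a hard amplitude bound. Beyond the static laws of Remark \ref{rem:static}, we also do not know whether the deterministic obstruction persists for time-invariant errors.

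\begin{thebibliography}{99}
\bibitem{lohmiller} W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol.~34, pp.~683--696, 1998.
\bibitem{angeli} D.~Angeli, ``A Lyapunov approach to incremental stability properties,'' \emph{IEEE Transactions on Automatic Control}, vol.~47, pp.~410--421, 2002.
\bibitem{pola} G.~Pola, A.~Girard, and P.~Tabuada, ``Approximately bisimilar symbolic models for nonlinear control systems,'' \emph{Automatica}, vol.~44, pp.~2508--2516, 2008.
\bibitem{zamaniStoch} M.~Zamani, P.~Mohajerin Esfahani, R.~Majumdar, A.~Abate, and J.~Lygeros, ``Symbolic control of stochastic systems via approximately bisimilar finite abstractions,'' \emph{IEEE Transactions on Automatic Control}, vol.~59, pp.~3135--3150, 2014.
\bibitem{zamaniTabuada} M.~Zamani and P.~Tabuada, ``Backstepping design for incremental stability,'' \emph{IEEE Transactions on Automatic Control}, vol.~56, pp.~2184--2189, 2011.
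\bibitem{zamaniWouw} M.~Zamani, N.~van de Wouw, and R.~Majumdar, ``Backstepping controller synthesis and characterizations of incremental stability,'' \emph{Systems \& Control Letters}, vol.~62, pp.~949--962, 2013.
\bibitem{source} D.~S. Sundarsingh, B.~S. Dey, and P.~Jagtap, ``Backstepping design for incremental input-to-state stabilization of unknown systems,'' arXiv:2411.01872, 2024.
\bibitem{capone} A.~Capone and S.~Hirche, ``Backstepping for partially unknown nonlinear systems using Gaussian processes,'' \emph{IEEE Control Systems Letters}, vol.~3, pp.~416--421, 2019.
\bibitem{sequel} P.~Sangeerth, D.~S. Sundarsingh, B.~S. Dey, and P.~Jagtap, ``Controller for incremental input-to-state practical stabilization of partially unknown systems with invariance guarantees,'' arXiv:2510.10450, 2025.
\bibitem{hu} Z.~Hu, C.~De Persis, and P.~Tesi, ``Enforcing contraction via data,'' arXiv:2401.07819, 2024.
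\bibitem{zaker} M.~Zaker, D.~Angeli, and A.~Lavaei, ``Certified learning of incremental ISS controllers for unknown nonlinear polynomial dynamics,'' arXiv:2412.03901, 2024.
\bibitem{kawano} Y.~Kawano and K.~Kashima, ``An LMI framework for contraction-based nonlinear control design by derivatives of Gaussian process regression,'' arXiv:2301.08398, 2023.
\bibitem{sangeerth} P.~Sangeerth, P.~Ghosh, and P.~Jagtap, ``Incremental input-to-state stabilization of partially unknown control-affine systems within prescribed safe sets,'' arXiv:2611.13556, 2026.
\bibitem{gray} R.~M. Gray and T.~G. Stockham, ``Dithered quantizers,'' \emph{IEEE Transactions on Information Theory}, vol.~39, pp.~805--812, 1993.
\bibitem{wilson} D.~B. Wilson, ``Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP),'' in \emph{Monte Carlo Methods}, Fields Institute Communications, vol.~26, 2000.
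\bibitem{impagliazzo} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell, ``Reproducibility in learning,'' in \emph{Proceedings of the 54th ACM Symposium on Theory of Computing}, 2022.
\bibitem{gkp} D.~Gottesman, A.~Kitaev, and J.~Preskill, ``Encoding a qubit in an oscillator,'' \emph{Physical Review A}, vol.~64, 012310, 2001.
\bibitem{flandoli} F.~Flandoli, B.~Gess, and M.~Scheutzow, ``Synchronization by noise,'' \emph{Probability Theory and Related Fields}, vol.~168, pp.~511--556, 2017.
\bibitem{newman} J.~Newman, ``Synchronisation of almost all trajectories of a random dynamical system,'' arXiv:1511.08831, 2015.
\bibitem{hairer} M.~Hairer, J.~C. Mattingly, and M.~Scheutzow, ``Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations,'' \emph{Probability Theory and Related Fields}, vol.~149, pp.~223--259, 2011.
\bibitem{chowdhury} S.~R. Chowdhury and A.~Gopalan, ``On kernelized multi-armed bandits,'' in \emph{Proceedings of the 34th International Conference on Machine Learning}, pp.~844--853, 2017.
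\bibitem{lukes} D.~L. Lukes, ``Global controllability of nonlinear systems,'' \emph{SIAM Journal on Control}, vol.~10, pp.~112--126, 1972.
\bibitem{pontryagin} L.~S. Pontryagin and E.~F. Mishchenko, ``The problem of the escape of one controlled object from another'' (in Russian), \emph{Doklady Akademii Nauk SSSR}, vol.~189, pp.~721--723, 1969.
\end{thebibliography}
\end{document}
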